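# Interpolation of Complete Volterra Transfer Functions of Structured Polynomial Systems: Upper and Lower Bounds on the Reduced Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interpolatory model reduction for single-input single-output systems with a structured linear part and a polynomial nonlinearity of degree $d\ge2$. For $q$ pairs of interpolation points, Goyal, Pontes Duff and Benner use $(2d-1)q$ basis vectors to match the leading terms of the Volterra series at diagonal points. We show that a model of the same class with $2q+3$ states satisfies the same conditions. It also interpolates the complete Volterra transfer functions of orders $1,\dots,d+1$ on the whole grid formed by the $q$ right points. We assume that the linear part is invertible at the frequencies involved and satisfies a separation condition, which is automatic for first-order, second-order and time-delay structures.

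For each fixed Volterra order $k\ge d+1$ and almost every system of sufficiently large dimension, we determine the least reduced order up to constant factors, both for generic and for equidistant points. It is an explicit power of $q$, and the two exponents can differ. Our models are Petrov–Galerkin projections under a rank condition that is generic in large dimension. For exceptional systems, every interpolating projection has order at least $\binom{q+k}{k}-2$.

**Keywords:** model order reduction, structured systems, polynomial systems, Volterra series, interpolation, lower bounds.

## 1. Introduction

Accurate models of physical processes often have too many states for repeated simulation or for control design. Model order reduction (MOR) replaces them by reduced-order models (ROMs) with a similar input-output behavior. Interpolatory methods do this by matching transfer functions at chosen frequencies. A basic question is how many states a given set of interpolation conditions requires.

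Interpolation by projection preserves second-order, delay and related structures in linear systems [2] and bilinear systems [3]. For quadratic-bilinear systems, the symmetric Volterra transfer functions are treated in [5, 6, 8], and in [4] with structure. Matching these functions up to order $k$ at all combinations of $q$ frequencies amounts to $\binom{q+k}{k}-1$ conditions. The usual one-sided construction spends one basis vector on each. For polynomial systems, Benner and Goyal [7] consider only the leading terms of the Volterra series, in which the nonlinearity acts once. Goyal, Pontes Duff and Benner [1] extend this to structured systems, and their Theorem 1 is our starting point.

Other approaches do not rely on linear projection. Structured linear interpolants are built from data in [13]. Nonlinear moment matching [9] and its power-series form [10] need at most $q$ states, but the polynomial degree of the ROM grows with $k$, so the model class is not preserved. Quadratic manifolds are used for linear full-order systems in [11]. In [12], quadratic models are fitted to samples of the first three Volterra transfer functions by solving nonlinear equations. We are not aware of earlier work that determines the necessary order when the degree of the ROM is fixed.

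As an illustration, consider the time-delay system

$$\dot{\mathbf x}(t)=\mathbf A_1\mathbf x(t)+\mathbf A_2\mathbf x(t-\tau)+\mathbf H(\mathbf x(t)\otimes\mathbf x(t))+\mathbf N\mathbf x(t)u(t)+\mathbf Bu(t),\qquad y=\mathbf C\mathbf x .$$

For $q=20$, the construction in [1] uses 60 states for 120 conditions, none of which concerns the third Volterra transfer function. Theorem 1 below uses 43 states. It satisfies the same 120 conditions and also matches all 1770 grid values of the first three Volterra transfer functions.

For a general order $k\ge d+1$, write $k=ad+b=m(d+1)+c$ with integers $0\le b<d$ and $0\le c\le d$, and define

$$\rho(k)=\max\Big\{\frac{k}{d+1},\frac{b(a+1)}{b+1}\Big\},\qquad \rho^*(k)=m+\frac{c}{c+1}.\tag{1}$$

Under Assumption $(\mathrm A_k)$ of Section 2, we show that $O(q^{\rho^*(k)})$ states suffice for all points, and $O(q^{\rho(k)})$ states for generic points. For almost every sufficiently large system, the first bound is sharp for equidistant points, and no choice of points improves on the second. Table 1 lists some values.

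| $k$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| one vector per condition | 3 | 4 | 5 | 6 | 7 |
| $d=2$: $\rho,\ \rho^*$ | 1, 1 | 4/3, 3/2 | 5/3, 5/3 | 2, 2 | 7/3, 5/2 |
| $d=3$: $\rho,\ \rho^*$ | – | 1, 1 | 4/3, 3/2 | 3/2, 5/3 | 7/4, 7/4 |

*Table 1: Exponent of $q$ in the reduced order.*

Several ingredients are classical. Cascades of filters and multipliers are standard in Volterra theory [14]. Fixing the linear dynamics and solving for the remaining coefficients is as in [9, 10]. Splitting monomials into short factors, and counting parameters for lower bounds, follow Paterson and Stockmeyer [15] and Lovett [16]. Random partitions are used as in hashing arguments such as [17]. The additional idea here is to let one state carry many monomials and to separate their products afterwards by frequency. Together with a matching rank estimate, this gives the exponents (1).

Section 2 describes the system class and three auxiliary results. Section 3 constructs the ROMs. Section 4 treats parameters and projections, and Section 5 proves the lower bounds. We use the following notation:

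- $[q]=\{1,\dots,q\}$ and $t_+=\max(t,0)$.
- $\mathbf x^{\otimes\xi}$ is the $\xi$-fold Kronecker power of $\mathbf x$.
- For $\alpha\in\mathbb N_0^q$, we put $|\alpha|=\sum\alpha_i$, $z^\alpha=\prod z_i^{\alpha_i}$ and $\alpha\cdot\sigma=\sum\alpha_i\sigma_i$. The unit multi-indices are $e_i$.
- For $\mathbf i\in[q]^j$, we put $z_{\mathbf i}=z_{i_1}\cdots z_{i_j}$.

## 2. Problem Setting and Auxiliary Results

### 2.1. Problem setting

As in [1, Thm. 1], we consider real single-input single-output systems of order $n$,

$$(\mathcal L\mathbf x)(t)=\mathcal P(\mathbf x(t),u(t))+\mathbf Bu(t),\qquad y(t)=\mathbf C\mathbf x(t),\tag{2}$$

with

$$\mathcal P(\mathbf x,u)=\sum_{\xi=2}^d\mathbf H_\xi\mathbf x^{\otimes\xi}+u\sum_{\eta=1}^{d-1}\mathbf N_\eta\mathbf x^{\otimes\eta},\qquad d\ge2 .$$

The tensors are symmetric in their state arguments. The operator $\mathcal L$ has the frequency-domain form $\mathcal K(s)=\sum_{j=1}^{\ell}\kappa_j(s)\mathbf A_j$. The scalar functions $\kappa_j$ are analytic near all points used below and commute with conjugation.

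A *ROM of order $r$* is a system (2) with $r$ states, the same degree bound $d$ and the same functions $\kappa_j$. Its quantities carry a hat. Its matrices may be complex unless we call it real, and no zero pattern is imposed on them. Interpolation always includes the requirement that $\widehat{\mathcal K}$ be invertible at the frequencies involved.

Let $\sigma_1,\dots,\sigma_q$ be distinct points and let $\mu_1,\dots,\mu_q$ be arbitrary points. Put

$$\Omega_k=\{\alpha\cdot\sigma:1\le|\alpha|\le k\}\cup\{\mu_1,\dots,\mu_q\}.$$

**Assumption $(\mathrm A_k)$.**

1. $\mathcal K(s)$ is invertible for $s\in\Omega_k$.
2. There are real linear combinations $\varphi,\psi$ of the $\kappa_j$ such that $\psi$ has no zero in $\Omega_k$ and $\theta=\varphi/\psi$ is injective on $\Omega_k$.

Part 1 ensures that the values to be interpolated exist. Part 2 holds for all points, with $\varphi=s$ and $\psi=1$, for first-order, second-order and state-delay structures. For small $\varepsilon>0$, one can also take $\varphi=s+\varepsilon s^2$ or $\varphi=s+\varepsilon e^{-\tau s}$, respectively, which keeps the mass or delay term in the ROM. For the fractional structure $s\mathbf E-s^{-\beta}\mathbf A$ with $0<\beta<1$, the choice $\theta=s^{1+\beta}$ works if $\Omega_k\subset\{\operatorname{Re}s\ge0\}\setminus\{0\}$.

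Let $\Lambda_t$ be the largest number of tuples $\mathbf i\in[q]^t$ that have the same sum $\sigma_{i_1}+\dots+\sigma_{i_t}$. Since the points are distinct, $\Lambda_t\le q^{t-1}$.

**Definition 1.** The points $\sigma_i$ are *$\Gamma$-spread* if $\Lambda_t\le\Gamma q^{t/2}$ for $1\le t\le k$.

Rationally independent points, and hence almost all points, are $k!$-spread. The same holds for conjugate pairs $\pm\mathrm i\omega_j$ with rationally independent $\omega_j$. In that case the sum determines a $t$-tuple up to its ordering and at most $t/2$ cancelling pairs.

### 2.2. Results on filters and partitions

Fix distinct positive numbers $\lambda_1,\lambda_2,\dots$ with $-\lambda_l\notin\theta(\Omega_k)$, and define the filters

$$f_l=\frac1{\varphi+\lambda_l\psi},\qquad \mathcal F_L=\operatorname{span}_{\mathbb C}\{f_1,\dots,f_L\}.$$

Each $f_l$ is finite and nonzero on $\Omega_k$.

**Lemma 1.** *Any values at no more than $L$ points of $\Omega_k$ are attained by some function in $\mathcal F_L$. At those of the points where $\theta'\ne0$, the first derivative may be prescribed too, provided that there are at most $L$ conditions in total.*

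*Proof.* By partial fractions, $\mathcal F_L$ consists of the functions $p(\theta)/\big(\psi\prod_{l\le L}(\theta+\lambda_l)\big)$ with $\deg p<L$. The conditions form a Lagrange or Hermite problem for $p$ at distinct nodes $\theta(s)$. ∎

Next, we group tuples of indices. For each position $p\in[j]$, split $[q]$ into $\lceil q/g_p\rceil$ *cells* with at most $g_p$ elements. The products $S_1\times\dots\times S_j$ of cells form a *box partition* of $[q]^j$ with widths $g_1,\dots,g_j$. A tuple is *isolated* if no other tuple in its box has the same frequency sum.

**Lemma 2.** *Let $g_p=\lceil q^{\gamma_p}\rceil$ with $\gamma_p\in[0,1]$, and let $\delta>0$. Suppose that*

$$\Lambda_{|J|}\le\Gamma\,q^{-\delta+\sum_{p\in J}(1-\gamma_p)}\quad\text{for all nonempty }J\subseteq\{p:\gamma_p>0\}.\tag{3}$$

*If $q\ge q_0(j,\Gamma,\delta)$, there are $\lfloor2j/\delta\rfloor+1$ box partitions with these widths such that every tuple is isolated in at least one of them.*

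*Proof.* See Appendix A. ∎

The *balanced splitting* $k_1\ge\dots\ge k_d$ of $k=ad+b$ has $b$ parts equal to $a+1$ and $d-b$ parts equal to $a$.

**Lemma 3.** *Let $k\ge d+1$ and $\rho=\rho(k)$, and let $k_1,\dots,k_d$ be the balanced splitting.*

a) *$\rho=\sum_t(k_t-\rho)_+$. Equivalently, $\rho+\sum_t\min(\rho,k_t)=k$.*

b) *$\rho(k)$ and $\rho^*(k)$ are nondecreasing in $k$ and lie in $[1,k/2]$.*

c) *If $k\ge d+2$, then $2\rho>k_1$.*

*Proof.* See Appendix B. ∎

## 3. Volterra Series and Interpolatory Reduced Models

### 3.1. Complete and leading transfer functions

We represent the input $\sum_iz_ie^{\sigma_it}$ by $u=z_1+\dots+z_q$ and work with power series in $z$ modulo terms of degree greater than $k$. A function of the frequency acts by $f(D)z^\alpha=f(\alpha\cdot\sigma)z^\alpha$. System (2) becomes

$$\mathcal K(D)\mathbf x=\mathcal P(\mathbf x,u)+\mathbf Bu,\qquad y=\mathbf C\mathbf x.\tag{4}$$

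By induction on the degree, (4) has a unique solution $\mathbf x=\sum\mathbf x_\alpha z^\alpha$, $y=\sum y_\alpha z^\alpha$ without constant term. The symmetric Volterra transfer functions $G_j$ are characterized by the growing-exponential formula [14],

$$y=\sum_{j=1}^k\ \sum_{\mathbf i\in[q]^j}G_j(\sigma_{i_1},\dots,\sigma_{i_j})\,z_{\mathbf i}.$$

Hence $\widehat y=y$ is equivalent to the *complete conditions*

$$\widehat G_j(\sigma_{i_1},\dots,\sigma_{i_j})=G_j(\sigma_{i_1},\dots,\sigma_{i_j})\qquad(1\le j\le k,\ \mathbf i\in[q]^j).\tag{5}$$

With $\mathbf v(s)=\mathcal K^{-1}(s)\mathbf B$, the *leading functions* of [1] are

$$\begin{aligned}F_{\rm L}(s)&=\mathbf C\mathbf v(s),\\ F_{\rm H}^{(\xi)}(s_1,\dots,s_\xi,s)&=\mathbf C\mathcal K^{-1}(s)\mathbf H_\xi\big(\mathbf v(s_\xi)\otimes\dots\otimes\mathbf v(s_1)\big),\\ F_{\rm N}^{(\eta)}(s_1,\dots,s_\eta,s)&=\mathbf C\mathcal K^{-1}(s)\mathbf N_\eta\big(\mathbf v(s_\eta)\otimes\dots\otimes\mathbf v(s_1)\big).\end{aligned}$$

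The conclusion of [1, Thm. 1] is that each leading function $F$ satisfies

$$\widehat F(\sigma_i,\dots,\sigma_i,s)=F(\sigma_i,\dots,\sigma_i,s)\qquad(s\in\{\sigma_i,\mu_i\},\ i\in[q]).\tag{6}$$

For $\mu_i=\sigma_i$, [1, Thm. 2] adds

$$\nabla\widehat F(\sigma_i,\dots,\sigma_i)=\nabla F(\sigma_i,\dots,\sigma_i)\qquad(i\in[q]).\tag{7}$$

To relate the two kinds of functions, put

$$\mathbf x^{(1)}=\mathcal K^{-1}(D)\mathbf Bu,\qquad y^{\rm lead}=\mathbf C\mathbf x^{(1)}+\mathbf C\mathcal K^{-1}(D)\mathcal P(\mathbf x^{(1)},u).$$

The polynomial $y^{\rm lead}$ has degree at most $d$ and linear part $\sum_iF_{\rm L}(\sigma_i)z_i$. For $2\le j\le d$, its coefficient of $z_i^j$ is

$$F_{\rm H}^{(j)}(\sigma_i,\dots,\sigma_i,j\sigma_i)+F_{\rm N}^{(j-1)}(\sigma_i,\dots,\sigma_i,j\sigma_i).\tag{8}$$

The remainder

$$y-y^{\rm lead}=\mathbf C\mathcal K^{-1}(D)\big[\mathcal P(\mathbf x,u)-\mathcal P(\mathbf x^{(1)},u)\big]\tag{9}$$

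has no terms of degree less than three.

### 3.2. Interpolation up to order $d+1$

All our ROMs are *cascades*. By a state $v=f_l(D)Q$ we mean the scalar equation $(\varphi+\lambda_l\psi)(D)v=Q$. Here $Q$ is a polynomial in $u$ and earlier states, of the form allowed on the right-hand side of (2). Thus $\widehat{\mathcal K}$ is diagonal, has the required structure and is invertible on $\Omega_k$.

**Theorem 1.** *Let $(\mathrm A_{d+1})$ hold.*

a) *There is a ROM of order $2q+3$ that satisfies (6) and the complete conditions (5) with $k=d+1$.*

b) *If $\mu_i=\sigma_i$ and $\theta'(\sigma_i)\ne0$ for all $i$, there is a ROM of order $3q+3$ that satisfies (7) as well.*

*If the set of pairs $(\sigma_i,\mu_i)$ is closed under conjugation, both ROMs can be chosen real.*

*Proof.* a) Consider the cascade

$$\begin{gathered}x_i=f_i(D)u,\qquad v_i=f_{q+i}(D)(u+P_i)\qquad(i\in[q]),\\ w_1=f_1(D)\Big(Q_1+\sum_{i=1}^qx_iv_i\Big),\qquad w_2=f_2(D)Q_2,\qquad w_3=f_3(D)Q_3,\\ \widehat y=\sum_{i=1}^q(\widehat c_ix_i+\widehat c_{q+i}v_i)+w_1+w_2+w_3 .\end{gathered}$$

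The $P_i$ are polynomials in the $x$-states, and the $Q_t$ are polynomials in the $x$-states and $u$. All their terms have degree between $2$ and $d$. We choose the unknowns in three steps.

*Step 1: the linear part.* We have $\widehat F_{\rm L}=\sum_{l\le2q}\widehat c_lf_l$. Lemma 1 provides coefficients $\widehat c_l$ for which $F_{\rm L}$ satisfies (6).

*Step 2: the remainder.* The $x$-states are linear in $u$. Therefore (9), applied to the ROM, gives

$$\widehat y-\widehat y^{\rm lead}=f_1(D)\sum_{i=1}^qx_i\cdot\big(f_{q+i}(D)P_i\big),$$

whatever the $Q_t$ are. By Lemma 1, the series $x_i=\sum_jf_i(\sigma_j)z_j$ form a basis of the linear forms in $z$. The polynomial $f_1(D)^{-1}(y-y^{\rm lead})$ has terms of degrees $3,\dots,d+1$ only. It can thus be written as $\sum_ix_iT_i$, where the $T_i$ have terms of degrees $2,\dots,d$. Let $P_i$ be $f_{q+i}(D)^{-1}T_i$, expressed in $x_1,\dots,x_q$. Then $\widehat y-\widehat y^{\rm lead}=y-y^{\rm lead}$.

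*Step 3: the leading part.* Choose $h_i\in\mathcal F_q$ with $h_i(\sigma_j)=\delta_{ij}$. Then $\zeta_i=h_i(D)u$ is a linear combination of the $x$-states, and its series is $z_i$.

Start from $Q_1=Q_2=Q_3=0$. For $R=\sum_tr_tf_t\in\mathcal F_3$, *inserting a product $\mathfrak m$ with filter $R$* means adding $r_t\mathfrak m$ to $Q_t$ for $t=1,2,3$. This adds $R(D)\mathfrak m$ to $\widehat y^{\rm lead}$. If $\mathfrak m=\zeta_{i_1}\cdots\zeta_{i_j}$, the only leading function that changes is $\widehat F_{\rm H}^{(j)}$. It increases by

$$R(s)\cdot\operatorname{Sym}\big[h_{i_1}(s_1)\cdots h_{i_j}(s_j)\big],\tag{10}$$

where Sym averages over the orderings of $s_1,\dots,s_j$. If $\mathfrak m=u\,\zeta_{i_1}\cdots\zeta_{i_j}$, the same holds with $\widehat F_{\rm N}^{(j)}$.

First insert $\zeta_i^j$ and $u\zeta_i^{j-1}$ for all $i\in[q]$ and $2\le j\le d$, each with its own filter. When all input frequencies equal $\sigma_{i'}$, the increment (10) is $\delta_{ii'}R(s)$. By Lemma 1, we can therefore match $F_{\rm H}^{(j)}$ and $F_{\rm N}^{(j-1)}$ at $(\sigma_i,\dots,\sigma_i,s)$ for all $s\in\{\sigma_i,\mu_i,j\sigma_i\}$. This gives (6). By (8), it also matches the coefficients of all pure powers $z_i^j$ in $y^{\rm lead}$.

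Next insert $\zeta^\alpha$ for each $\alpha$ that has $|\alpha|\le d$ and at least two nonzero entries. Choose $R(\alpha\cdot\sigma)$ so that the coefficient of $z^\alpha$ is matched. These increments (10) vanish whenever all input frequencies equal the same $\sigma_{i'}$, so (6) is preserved. Now $\widehat y^{\rm lead}=y^{\rm lead}$, and Step 2 gives $\widehat y=y$.

b) Add the states $x_l=f_l(D)u$ for $q<l\le2q$. In Steps 1 and 3, replace each condition at $s=\mu_i$ by the derivative with respect to $s$ at $\sigma_i$, as Lemma 1 permits.

The derivatives in the input frequencies remain. Choose $\tilde h_i\in\mathcal F_{2q}$ with $\tilde h_i(\sigma_j)=0$ and $\tilde h_i'(\sigma_j)=\delta_{ij}$, and let $\tilde\zeta_i=\tilde h_i(D)u$ be the corresponding combination of $x$-states. At the end of Step 3, insert $\tilde\zeta_i\zeta_i^{j-1}$ for $2\le j\le d$, and $u\tilde\zeta_i\zeta_i^{j-1}$ for $1\le j<d$.

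The series of $\tilde\zeta_i$ is zero, and the new increments vanish identically in $s$ when $s_1,\dots,s_j$ are grid points. Hence no earlier condition is disturbed. At $(\sigma_{i'},\dots,\sigma_{i'})$, the derivative of an increment with respect to each of $s_1,\dots,s_j$ is $\delta_{ii'}R(\sigma_i)/j$. The leading functions are symmetric in these variables, so one choice of $R(\sigma_i)$ matches all $j$ derivatives.

Finally, suppose that the pairs are closed under conjugation. Once the earlier coefficients are fixed, the conditions achieved in each step are affine in the new coefficients. If the earlier coefficients are real, the solution set is invariant under conjugation. The real part of a solution is then again a solution. ∎

The order $2q+3$ is smaller than $(2d-1)q$ as soon as $(2d-3)q>3$. In contrast to [1], invertibility of $\widehat{\mathcal K}$ is part of the conclusion.

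### 3.3. Interpolation up to an arbitrary order

**Theorem 2.** *Let $k\ge d+1$ and let $(\mathrm A_k)$ hold. There are ROMs satisfying (5) and (6) whose orders obey the following bounds:*

a) *$r\le C(k,d)\,q^{\rho^*(k)}$;*

b) *$r\le C(k,d,\Gamma)\,q^{\rho(k)}$, if the points are $\Gamma$-spread;*

c) *$r\le C(q,d)\,k^{q/(d+1)}$.*

*Under the corresponding hypotheses of Theorem 1, the ROMs can also be chosen to satisfy (7) and to be real.*

We start from the ROM of Theorem 1, whose output is the part of $y$ of degree at most $d+1$. The following lemma supplies the missing terms.

**Lemma 4.** *Let $d+2\le j\le k$, and let $[j]$ be the disjoint union of $J_0,\dots,J_d$, where only $J_0$ may be empty. Consider a box partition with $g_p=1$ for $p\in J_0$, and put*

$$n_t=\prod_{p\in J_t}\lceil q/g_p\rceil,\qquad L=\prod_{p=1}^jg_p .$$

*Let $T:[q]^j\to\mathbb C$ vanish on all non-isolated tuples. Then $\sum_{\mathbf i}T(\mathbf i)z_{\mathbf i}$ can be added to $\widehat y$ with at most $1+n_0L+j\max_tn_t$ new states, without changing any leading function.*

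*Proof.* For a cell $S$, put $X(S)=\sum_{i\in S}\zeta_i$. For $J_t=\{p_1<p_2<\cdots\}$ and all cells at these positions, define the states

$$X(S_{p_1},\dots,S_{p_l})=f_1(D)\big[X(S_{p_1},\dots,S_{p_{l-1}})\,X(S_{p_l})\big],\qquad2\le l\le|J_t| .$$

There are at most $\sum_t|J_t|n_t\le j\max_t n_t$ of them. Write $S_{J_t}$ for a full tuple of cells at the positions in $J_t$. The series $X(S_{J_t})$ is a weighted sum, over the ordered index tuples in these cells, of the corresponding monomials. Each weight is a product of values of $f_1$ on $\Omega_k$, and so it is nonzero.

For each $S_{J_0}$ and $l\in[L]$, add the state

$$Y_l(S_{J_0})=f_l(D)\sum_{S_{J_1},\dots,S_{J_d}}r_{l,\mathbf S}\,X(S_{J_1})\cdots X(S_{J_d}),$$

where $\mathbf S$ is the box formed by all these cells and the $r_{l,\mathbf S}$ are free. If $J_0=\emptyset$, add $\sum_lY_l$ to the output. Otherwise add to the output the further state

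$$f_1(D)\sum_{S_{J_0}}X(S_{J_0})\sum_{l=1}^LY_l(S_{J_0}).$$

In both cases, $\widehat y$ increases by

$$\sum_{\mathbf S}\sum_{\mathbf i\in\mathbf S}\chi(\mathbf i)\,R_{\mathbf S}\Big(\sum_{p\notin J_0}\sigma_{i_p}\Big)z_{\mathbf i},\qquad R_{\mathbf S}=\sum_{l=1}^Lr_{l,\mathbf S}f_l,$$

where $\chi(\mathbf i)\ne0$ does not depend on the free coefficients.

Within a box, the indices at the positions in $J_0$ are fixed. Thus two tuples of the box give the same argument of $R_{\mathbf S}$ exactly when their total sums agree. In that case $T$ vanishes on both. The requirements

$$R_{\mathbf S}\Big(\sum_{p\notin J_0}\sigma_{i_p}\Big)=\frac{T(\mathbf i)}{\chi(\mathbf i)}\qquad(\mathbf i\in\mathbf S)$$

are therefore consistent. There are at most $L$ of them, so Lemma 1 solves them.

The new states have zero entries in $\widehat{\mathcal K}^{-1}(s)\widehat{\mathbf B}$ and do not act on the old states. Moreover, every product that drives a new state seen by the output contains a new state as a factor. For $J_0\ne\emptyset$, this factor is $Y_l$. For $J_0=\emptyset$, some $J_t$ has at least two elements because $j>d$. Hence the leading functions are unchanged. ∎

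*Proof of Theorem 2.* For a) and b), we treat each degree $j\in\{d+2,\dots,k\}$ separately. Below we choose sets $J_t$ and exponents $\gamma_p$ that satisfy (3). We then assign each tuple $\mathbf i$ to one partition from Lemma 2 in which it is isolated. To each partition we apply Lemma 4, with $T(\mathbf i)=G_j(\sigma_{i_1},\dots,\sigma_{i_j})$ on its assigned tuples and $T=0$ elsewhere. Together, these blocks add exactly the degree-$j$ part of $y$.

For $q<q_0$, we use the single partition with all widths one, which costs a bounded number of states. By Lemma 3b), it thus suffices to bound $n_0L$ and all $n_t$ by a constant times $q^{\rho^*(j)}$ in a), and $q^{\rho(j)}$ in b).

a) Write $j=m(d+1)+c$ with $0\le c\le d$. Let $J_1,\dots,J_c$ have $m+1$ elements, and let the other sets, including $J_0$, have $m$ elements. Put $\gamma_p=1/(c+1)$ at one position of each of $J_1,\dots,J_c$, and $\gamma_p=0$ elsewhere. A set $J$ in (3) has $|J|\le c$, so

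$$\sum_{p\in J}(1-\gamma_p)\ge|J|-1+\frac1{c+1}.$$

Since $\Lambda_{|J|}\le q^{|J|-1}$, condition (3) holds with $\Gamma=1$ and $\delta=1/(c+1)$. Furthermore, $n_t\le2q^{m+c/(c+1)}$ and $n_0L\le2^cq^{m+c/(c+1)}$, as required.

b) Let $J_0=\emptyset$, and let the sizes $j_t=|J_t|$ form the balanced splitting of $j$. With $\rho=\rho(j)$, put $\gamma_p=(1-\rho/j_t)_+$ for $p\in J_t$. By Lemma 3c), the number $\delta=\frac12-\max_p\gamma_p$ is positive. Then $\sum_{p\in J}(1-\gamma_p)\ge|J|/2+\delta$, and Definition 1 gives (3). Using Lemma 3a), we obtain

$$n_t\le2^jq^{\min(\rho,j_t)}\le2^jq^\rho,\qquad n_0L\le2^jq^{\sum_t(j_t-\rho)_+}=2^jq^\rho .$$

c) Here we use a digit expansion as in [15]. Let $g=\lceil(k+1)^{1/(d+1)}\rceil\ge2$. Let $E$ consist of the multi-indices $\epsilon$ with $1\le|\epsilon|\le k$ that have the form $g^t\beta$ or $g^t\beta+e_i$, where $0\le t\le d$ and $\beta\in\{0,\dots,g-1\}^q$. Then $|E|\le(d+1)(q+1)g^q$.

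Every $\epsilon\in E$ with $|\epsilon|\ge2$ is a sum of two elements of $E$. Indeed, we can split off $e_i$, or split $\beta$, or use $g^te_i=g^{t-1}(g-1)e_i+g^{t-1}e_i$. Starting from $X_{e_i}=\zeta_i$, one suitably scaled quadratic state per element therefore yields $X_\epsilon=z^\epsilon$ for all $\epsilon\in E$.

Given $\alpha$ with $d+2\le|\alpha|\le k$, remove $d+1$ unit multi-indices from it and expand the rest in base $g$. Attaching one unit to each digit gives $\alpha=\epsilon_0(\alpha)+\dots+\epsilon_d(\alpha)$ with all $\epsilon_t(\alpha)\in E$. Add the states

$$Y_\epsilon=f_1(D)\sum_{\alpha:\,\epsilon_0(\alpha)=\epsilon}\frac{y_\alpha\,X_{\epsilon_1(\alpha)}\cdots X_{\epsilon_d(\alpha)}}{f_1(\alpha\cdot\sigma)\,f_1((\alpha-\epsilon)\cdot\sigma)}\qquad(\epsilon\in E).$$

The state $f_1(D)\sum_\epsilon X_\epsilon Y_\epsilon$ equals $\sum_{d+2\le|\alpha|\le k}y_\alpha z^\alpha$, and we add it to the output. This takes at most $2|E|+1$ states. The leading functions are unchanged, as in Lemma 4.

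In all three cases, (7) is inherited from the initial ROM. To obtain a real ROM, connect the ROM and its complex conjugate in parallel and average their outputs. Both satisfy the interpolation conditions, and the combined system is real in the coordinates given by real and imaginary parts. This doubles the order. ∎

**Remark 1.** The constructions never use that the numbers $y_\alpha$ with $d+1\le|\alpha|\le k$ come from a system. These numbers can be prescribed arbitrarily.

**Remark 2.** For $\psi=1$ and $\varphi=s$ or $\varphi=s+\varepsilon s^2$ with $\varepsilon>0$, all filters are exponentially stable. Induction along the cascade shows that bounded inputs of any amplitude then produce bounded states.

## 4. Extension to Parametric Systems and to Projections

### 4.1. Parametric case

Let $\mathcal K(s,\mathbf p)=\sum_j\kappa_j(s,\mathbf p)\mathbf A_j$, and let the other matrices also depend on a real parameter vector $\mathbf p$. As in [1, Thm. 3], we are given triples $(\sigma_i,\mu_i,\mathbf p_i)$, $i\in[q]$. We assume that the pairs $(\sigma_i,\mathbf p_i)$ are distinct. For each sampled value $\mathbf p$, let $I_{\mathbf p}=\{i:\mathbf p_i=\mathbf p\}$, and form $\Omega_k(\mathbf p)$ from the indices in $I_{\mathbf p}$.

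**Theorem 3.** *Let $k\ge d+1$, and let $(\mathrm A_k)$ hold with $\Omega_k$ replaced by the set of all nodes $(s,\mathbf p)$ with $s\in\Omega_k(\mathbf p)$. Then a single ROM satisfies (5) and (6) at every sampled $\mathbf p$, for the indices in $I_{\mathbf p}$. Its order is $2q+3$ for $k=d+1$, and at most $C(k,d)q^{\rho^*(k)}$ in general. It depends on $\mathbf p$ only through the functions $\kappa_j$.*

*Proof.* The statement on values in Lemma 1 uses only that $\psi\neq0$ and that $\theta$ is injective, so it holds for the nodes. Impose the relations $z_iz_j=0$ for $\mathbf p_i\ne\mathbf p_j$. Each remaining nonconstant monomial belongs to one node $(\alpha\cdot\sigma,\mathbf p)$, and all coefficient functions act on it by their value at that node. Setting $z_i=0$ for $i\notin I_{\mathbf p}$ recovers (4) at the parameter $\mathbf p$.

Steps 1–3 of Theorem 1 apply unchanged in this algebra. For the higher degrees, apply the construction of Theorem 2a) to each family $(\zeta_i)_{i\in I_{\mathbf p}}$. Since $\rho^*(k)\ge1$, we have $\sum_{\mathbf p}|I_{\mathbf p}|^{\rho^*(k)}\le q^{\rho^*(k)}$. ∎

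The separation condition holds, for example, if $1$, $s$ and the entries of $\mathbf p$ lie in the span of the $\kappa_j$. One then takes $\psi=1$ and $\varphi=s+\mathbf g^\top\mathbf p$ with a generic real vector $\mathbf g$.

### 4.2. Petrov–Galerkin form

We return to the non-parametric case. The ROMs of [1] have the form

$$\begin{gathered}\widehat{\mathbf A}_j=\mathbf W^\top\mathbf A_j\mathbf V,\qquad\widehat{\mathbf B}=\mathbf W^\top\mathbf B,\qquad\widehat{\mathbf C}=\mathbf C\mathbf V,\\ \widehat{\mathcal P}(\widehat{\mathbf x},u)=\mathbf W^\top\mathcal P(\mathbf V\widehat{\mathbf x},u).\end{gathered}\tag{11}$$

For an $n\times r$ matrix $\mathbf V$, let $\mathbf Z(\mathbf V)$ consist of the columns of $\mathbf B,\mathbf A_1\mathbf V,\dots,\mathbf A_\ell\mathbf V$ and the coefficient vectors of $\mathcal P(\mathbf V\widehat{\mathbf x},u)$, one for each monomial allowed in $\mathcal P$.

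**Theorem 4.** *Suppose that $\mathbf C\ne0$ and that $\mathbf Z(\mathbf V_0)$ has full column rank for some $\mathbf V_0\in\mathbb R^{n\times r}$. Then every ROM of order $r$ with $\widehat{\mathbf C}\ne0$, in particular one from Theorem 1 or 2, has the form (11). If $n\ge(\ell+2d)r^d$, the hypothesis holds for almost every system.*

*Proof.* Full column rank is an open condition, so we may assume $\mathbf C\mathbf V_0\ne0$. Choose an invertible $\mathbf T$ with $\mathbf C\mathbf V_0\mathbf T=\widehat{\mathbf C}$, and put $\mathbf V=\mathbf V_0\mathbf T$. This change of variables preserves the column space of $\mathbf Z$, so $\mathbf Z(\mathbf V)$ has full column rank. The remaining equations in (11) prescribe the product $\mathbf W^\top\mathbf Z(\mathbf V)$ and can therefore be solved for $\mathbf W$.

For $\mathbf V_0=[\mathbf I_r\ \ 0]^\top$, the columns of $\mathbf Z(\mathbf V_0)$ are distinct free coefficient vectors of the system. There are at most $(\ell+2d)r^d\le n$ of them, so they are linearly independent almost everywhere. ∎

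## 5. Determining the Lowest Possible Order

As in Theorem 4, "almost every" refers to Lebesgue measure on the real coefficients of (2). The functions $\kappa_j$ and the points are fixed.

**Theorem 5.** *Let $k\ge d+1$, and let part 2 of $(\mathrm A_k)$ hold. Let $n$ be at least one of the bounds in Theorem 2a) and c). For almost every system of order $n$, the order $r$ of any ROM satisfying (5) obeys:*

a) *$r\ge\varepsilon(k,d,\ell)\,q^{\rho^*(k)}$, if the $\sigma_i$ form an arithmetic progression;*

b) *$r\ge\varepsilon(k,d,\ell)\,q^{\rho(k)}$;*

c) *$r\ge\varepsilon(q,d,\ell)\,k^{q/(d+1)}$.*

*The constants $\varepsilon$ are positive.*

*Proof.* *Step 1: reduction to a rank estimate.* Select $M$ of the coefficients $y_\alpha$ with $d+1\le|\alpha|\le k$. They define a rational map $\Phi_r$ from the complex systems of order $r$ to $\mathbb C^M$. Suppose that, for each $r\le r_0$, the Jacobian of $\Phi_r$ has rank less than $M$ throughout its domain.

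By the Jacobian criterion, rational functions over $\mathbb C$ whose Jacobian never has full row rank are algebraically dependent. Multiplying the resulting relations over $r\le r_0$, we obtain a polynomial $\Xi\ne0$ that vanishes on the images of all these maps.

On the other hand, $\Phi_n$ is surjective by Theorem 2 and Remark 1, after padding with decoupled states. Thus $\Xi\circ\Phi_n$ is a nonzero rational function, and its real zeros form a null set. So almost every system of order $n$ has no interpolating ROM of order at most $r_0$.

For c), select all $\alpha$ with $d+1\le|\alpha|\le k$. Then $M\ge\varepsilon_1(q,d)k^q$ with $\varepsilon_1>0$, whereas a system of order $r$ has at most $(\ell+2d)r^{d+1}$ coefficients. This proves c). For a) and b), select all $\alpha$ with $|\alpha|=k$, so that $M\ge q^k/k!$.

*Step 2: the first variation.* Fix a system of order $r$ and omit the hats. Consider variations with $\delta\mathbf A_j=0$, $\delta\mathbf B=0$ and $\delta\mathbf C=0$. These are $\ell r^2+2r$ linear conditions. Differentiating (4) gives

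$$\mathcal K(D)\,\delta\mathbf x=\mathbf J\,\delta\mathbf x+\mathbf b,$$

where

$$\mathbf J=\partial_{\mathbf x}\mathcal P(\mathbf x,u)=\sum_{\gamma\ne0}\mathbf J_\gamma z^\gamma,\qquad\mathbf b=(\delta\mathcal P)(\mathbf x,u)=\sum_{\beta\ne0}\mathbf b_\beta z^\beta .$$

Solving by increasing degree, we find

$$\delta y_\alpha=\sum_{\beta+\gamma=\alpha,\ \beta\ne0}\mathbf w(\alpha\cdot\sigma,\gamma)\,\mathbf b_\beta,\tag{12}$$

with the row vectors

$$\mathbf w(s,\gamma)=\sum\mathbf C\mathcal K^{-1}(s)\,\mathbf J_{\gamma^1}\mathcal K^{-1}(s-\gamma^1\!\cdot\sigma)\cdots\mathbf J_{\gamma^p}\mathcal K^{-1}(s-\gamma\cdot\sigma).$$

This sum runs over all ordered decompositions $\gamma=\gamma^1+\dots+\gamma^p$ into nonzero multi-indices, and $\mathbf w(s,0)=\mathbf C\mathcal K^{-1}(s)$.

Let $\nu$ be the number of distinct values $\alpha\cdot\sigma$ with $|\alpha|=k$. Let $\mathcal W_j$ be spanned by the rows in (12) with $|\gamma|=j$, and let $\mathcal V_j$ be spanned by the $\mathbf x_\beta$ with $|\beta|=j$. Then

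$$\dim\mathcal W_j\le\min(r,\nu q^j),\qquad\dim\mathcal V_j\le\min(r,q^j).$$

By (12), all selected $\delta y_\alpha$ vanish if the following linear conditions hold:

- each $\delta\mathbf H_\xi$, as a multilinear form, vanishes on $\mathcal W_{j_0}\times\mathcal V_{j_1}\times\dots\times\mathcal V_{j_\xi}$ whenever $\sum j_t=k$;
- each $\delta\mathbf N_\eta$ vanishes on $\mathcal W_{j_0}\times\mathcal V_{j_1}\times\dots\times\mathcal V_{j_\eta}$ whenever $\sum j_t=k-1$.

The rank of the Jacobian is at most the total number of conditions imposed. Padding the index lists with zeros and using monotonicity in each $j_t$, we get

$$\operatorname{rank}\mathrm d\Phi_r\le(\ell+2)r^2+C_1(k,d)\,\Theta,\tag{13}$$

where

$$\Theta=\max_{\substack{j_0+\dots+j_d=k\\ j_t\ge0}}\ \min(r,\nu q^{j_0})\prod_{t=1}^d\min(r,q^{j_t}).$$

*Step 3: estimating $\Theta$.* Let $0<\varepsilon\le1$. For $\varrho>0$, the function $t\mapsto\min(\varrho,t)$ is concave and nondecreasing. Hence its sum over a fixed number of nonnegative integers with bounded total is largest when the total is maximal and the integers differ by at most one.

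For b), let $r\le\varepsilon q^{\rho}$ with $\rho=\rho(k)$. We bound the first factor of $\Theta$ by $r$. Lemma 3a) then yields

$$\Theta\le\varepsilon\,q^{\rho+\sum_t\min(\rho,k_t)}=\varepsilon q^k .$$

For a), let $r\le\varepsilon q^{\rho^*}$ with $\rho^*=\rho^*(k)$. An arithmetic progression has $\nu\le kq$. The $d+1$ integers $j_0+1,j_1,\dots,j_d$ have the sum $m(d+1)+c+1$. At least one of them is at least $m+1>\rho^*$, and bounding its factor by $r$ gains a factor $\varepsilon$. Therefore

$$\Theta\le k\varepsilon\,q^{(c+1)\rho^*+(d-c)m}=k\varepsilon q^k .$$

In both cases $r^2\le\varepsilon q^k$ by Lemma 3b). If $\varepsilon(\ell+2+kC_1)<1/k!$, then (13) is less than $M$, and Step 1 completes the proof. ∎

Theorems 2 and 5 show that, for fixed $k$ and almost every sufficiently large system, the least order is of exact size $q^{\rho(k)}$ for spread points and $q^{\rho^*(k)}$ for equidistant points, up to constant factors. For fixed $q$, it is of exact size $k^{q/(d+1)}$. By Theorem 4, the same holds among Petrov–Galerkin ROMs once $n$ is large enough.

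Our last result concerns worst cases. It shows that the order in Theorem 1a) is within three of the best general bound, and that Theorem 4 needs some hypothesis on the system.

**Theorem 6.** *Let $\mathcal K(s)=s\mathbf E-\mathbf A$, and let all points be real.*

a) *If the $2q$ points $\sigma_i,\mu_i$ are distinct, there is a system for which every ROM satisfying (6) has order at least $2q$.*

b) *Let the $\sigma_i$ be rationally independent, and put $M=\binom{q+k}{k}-1$. For each $n\ge M$, there is a system of order $n$ for which every ROM of the form (11) satisfying (5) has order at least $M-1$.*

*Proof.* a) By Lemma 1, we can choose $F_{\rm L}$ to vanish at exactly $2q-1$ of the $2q$ points. The polynomial $\widehat{\mathbf C}\operatorname{adj}(\widehat{\mathcal K}(s))\widehat{\mathbf B}$ is then nonzero, has $2q-1$ zeros and has degree at most $r-1$.

b) The $M$ sums $\alpha\cdot\sigma$ are distinct. By Lemma 1, there is a real linear part of order $n$ for which $F_{\rm L}$ equals $2$ at one of these sums and $1$ at the others. Put $\mathcal P(\mathbf x,u)=\mathbf B(\mathbf C\mathbf x)^2$. Projection preserves this form, so

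$$y=F_{\rm L}(D)(u+y^2),\qquad\widehat y=\widehat F_{\rm L}(D)(u+\widehat y^{\,2}).$$

By induction, all coefficients of $y$ and of $u+y^2$ of degrees $1,\dots,k$ are positive. Hence $\widehat y=y$ forces $\widehat F_{\rm L}=F_{\rm L}$ at all $M$ sums. The polynomial $(\widehat F_{\rm L}-1)\det\widehat{\mathcal K}$ is thus nonzero, has $M-1$ zeros and has degree at most $r$. ∎

## 6. Conclusions

Under Assumption $(\mathrm A_{d+1})$, the interpolation conditions of [1, Thm. 1] can be met with $2q+3$ states, together with all grid values of the first $d+1$ complete Volterra transfer functions. For higher Volterra orders and almost every sufficiently large system, we have found the exact growth of the least reduced order for spread and for equidistant points. Projection attains these orders generically in large dimension, but not for every system.

The results concern exact interpolation of single-input single-output systems. We have not proved error bounds away from the grid, and the Cauchy-type systems behind Lemma 1 can be ill-conditioned. Choosing the free numbers $\lambda_l$ to control both effects remains open.

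## Appendix A. Proof of Lemma 2

Let $q\ge2$. At each position, fix a partition of $[q]$ of the required kind and relabel it by a uniformly random permutation, independently across positions. Two distinct indices share a cell at position $p$ with probability at most

$$\frac{g_p-1}{q-1}\le2q^{\gamma_p-1},$$

and with probability zero if $\gamma_p=0$.

Fix a tuple $\mathbf i$. For each nonempty $J$, at most $\Lambda_{|J|}$ tuples have the same sum as $\mathbf i$ and differ from it exactly on $J$. By (3), the probability that $\mathbf i$ is not isolated is at most

$$\sum_J2^{|J|}\,\Gamma q^{-\delta}\le3^j\Gamma q^{-\delta}\le q^{-\delta/2},$$

provided that $q\ge(3^j\Gamma)^{2/\delta}$. Take $N=\lfloor2j/\delta\rfloor+1$ independent box partitions. The probability that some tuple is isolated in none of them is at most $q^{j-N\delta/2}<1$. ∎

## Appendix B. Proof of Lemma 3

a) For real $\varrho$,

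$$\sum_t(k_t-\varrho)_+=\max\{0,\ b(a+1-\varrho),\ k-d\varrho\}.$$

The three functions on the right are nonincreasing. Their maximum therefore has a unique fixed point, namely the largest of their fixed points $0$, $b(a+1)/(b+1)$ and $k/(d+1)$. This is $\rho$. The second identity follows from $\min(\rho,k_t)=k_t-(k_t-\rho)_+$.

b) Each $k_t$ is nondecreasing in $k$, and hence so is the fixed point. Monotonicity of $\rho^*$ is immediate from (1). Both exponents equal $1$ at $k=d+1$. In $\rho=\sum_t(k_t-\rho)_+$ at least one term is positive, so $\rho\le k-\rho$. Moreover, $2\rho^*\le2m+c\le k$.

c) Suppose that $2\rho\le k_1$. Then a) gives $\rho\ge k_1-\rho\ge\rho$. Hence $k_1=2\rho$, and $k_t\le\rho$ for all $t\ge2$. Since $d\ge2$, we have $k_1-1\le k_2\le k_1/2$. Thus $k_1\le2$ and $k_t\le1$ for $t\ge2$, which gives $k\le d+1$. ∎
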